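\documentclass[12pt,oneside]{amsart}
\usepackage{times,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remarks}{\begin{quote}{\bf Remarks.\quad}\rm\small}{\end{quote}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\ }

\newcommand{\xx}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\siln}{\sum\nolimits_{i\le n}}

\begin{document}

\title[Talagrand's inequality by random weights]
{Talagrand's convex hull concentration inequality by random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\normalsize
Pollard's general form of Talagrand's convex hull inequality, for
independent coordinates, is deduced from a bound for the Hamming distance
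with independent exponential weights. That bound comes from comparing the
first two arrivals of a Poisson process. The argument needs no mixing of
cross sections, no H\"older inequality, and no calculus lemma to reach
Talagrand's constant~$1/4$.
\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Throughout, $(\xx,\cA)$ is a measurable space, $A\in\cA^n$ is nonempty, and
$X$ is a random element of~$\xx^n$ with independent coordinates and
distribution $\QQ=\otimes_{i\le n}Q_i$. The symbol $\PP$ stands for both
probability and expectation. If a function of~$X$ is not measurable, its
expectation is to be read as an outer expectation.

For $x,y\in\xx^n$, let $h(x,y)\in\{0,1\}^n$ mark with a~$1$ the coordinates
at which $x$ and~$y$ differ. For weights $w\in\RR_+^n$ put
\[
d_w(x,A):=\min_{y\in A}\siln w_ih_i(x,y),
\qquad
D(x,A):=\sup_{w\in\RR_+^n,\ |w|\le1}d_w(x,A),
\]
where $|w|$ is the Euclidean length. The convex hull inequality of Talagrand
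(1995, Section~4.1) says that
\begin{equation}\label{talagrand}
\PP\{X\in A\}\,\PP\exp\bigl(\tfrac14D(X,A)^2\bigr)\le1 .
\end{equation}

Talagrand's proof is an induction on~$n$. It mixes two cross sections
of~$A$, separates them again by H\"older's inequality, and optimizes the
mixing proportion with the help of a calculus lemma. Pollard (2007) kept this
scheme, but ended it with Jensen's inequality and verified the required
concavity through a differential inequality. There are also proofs by
transportation (Marton 1996; Dembo 1997) and, with a smaller constant, by the
entropy method (Boucheron, Lugosi, and Massart 2009; see Ledoux 2019 for a
survey).

This note obtains Pollard's theorem by choosing the weights~$w$ at random.
The probabilistic work then rests on two facts: the winning time in a race
between exponential clocks is exponential, and the mean of a minimum is at
most the minimum of the means.

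Let $K(x)$ be the convex hull of the finite set $\{h(x,y):y\in A\}$. For a
convex, increasing $\psi:[0,1]\to\RR_+$ with $\psi(0)=0$, define
\[
F_\psi(x,A):=\inf_{\xi\in K(x)}\siln\psi(\xi_i).
\]
This is Pollard's distance, because $K(x)$ consists of the vectors with
coordinates $\nu\{y:y_i\ne x_i\}$ for probability measures $\nu$ on~$A$.

\begin{theorem}[Pollard 2007]\label{main}
Let $\psi$ be as above, and let $\gamma$ be decreasing on $[0,1]$ and finite
except that $\gamma(0)=\infty$. Put
$G(\eta):=\inf_{0\le\theta\le1}\bigl(\psi(1-\theta)+\theta\eta\bigr)$ for
$\eta\ge0$, and $G(\infty):=\psi(1)$. Assume that
\begin{enumerate}
\item for every $0<s\le1$, the function
$r\mapsto\exp G\bigl(\gamma(r)-\gamma(s)\bigr)$ is concave on $[0,s]$;
\item $(1-p)e^{\psi(1)}+p\le e^{\gamma(p)}$ for every $0\le p\le1$.
\end{enumerate}
Then, for $X$ with independent coordinates,
\[
\PP\exp F_\psi(X,A)\le\exp\gamma\bigl(\PP\{X\in A\}\bigr).
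\]
\end{theorem}

All the probability in the proof is contained in the next lemma, which
involves no convexity and mentions neither $\psi$ nor~$\gamma$.

\begin{lemma}[Random weights lemma]\label{weights}
Let $\alpha>0$, and let $W=(W_1,\dots,W_n)$ have independent exponential
coordinates with mean $\alpha/(1+\alpha)$. Put
$\Phi(x):=\PP\exp d_W(x,A)$. Then, for $X$ with independent coordinates,
\[
\PP\,\Phi(X)\le\bigl(\PP\{X\in A\}\bigr)^{-\alpha}.
\]
\end{lemma}

Section~\ref{mainproof} derives the Theorem by showing that
$\exp F_\psi(x,A)\le\Phi(x)$ at every~$x$, for a suitable~$\alpha$.
Section~\ref{race} proves the Lemma and then gets~\eqref{talagrand} directly
from it, in a few lines.

\begin{remarks}
\begin{enumerate}
\item The first half of the proof of the Lemma is known. For finite~$\xx$,
inequality~\eqref{upper} below is the ``Weibull'' bound on a partition
function of Balog, Tripuraneni, Ghahramani, and Weller (2017, Section~3.1),
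which extends a bound of Hazan and Jaakkola (2012). For Poisson races on
general spaces see Maddison (2016). Barvinok and Samorodnitsky (2007) had
earlier used random weights to estimate the size of a subset of the discrete
cube. The Lemma itself, and the link between these bounds and Talagrand's
inequality, appear to be new.

\item The bound in the Lemma is the best one that holds for all~$n$. If
$A=B^n$ with $Q_iB=p^{1/n}$ for each~$i$, then
$\PP\,\Phi(X)=(1+\alpha-\alpha p^{1/n})^n$, which tends to $p^{-\alpha}$.

\item Assumption~(ii) is used only at $p=1$, where it says $\gamma(1)\ge0$.
\end{enumerate}
\end{remarks}

\section{Proof of Theorem~\ref{main}}\label{mainproof}

We may suppose that $p:=\PP\{X\in A\}$ is positive. Note that $G$ is
increasing, with $0\le G(\eta)\le\eta$.

\step{The choice of $\alpha$}
Take
\[
\alpha:=\inf_{0<r<s\le1}\frac{\gamma(r)-\gamma(s)}{\log(s/r)} .
\]
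Since $\gamma(1)\ge0$, we have $p^{-\alpha}\le e^{\gamma(p)}$. Assumption~(i)
implies that
\begin{equation}\label{chord}
\exp G\bigl(\alpha\log(1/u)\bigr)\le1+\alpha(1-u)
\qquad\text{for }0\le u<1,
\end{equation}
where the left side means $e^{\psi(1)}$ at $u=0$. To see this, fix $b>\alpha$
and choose $r<s$ with $\gamma(r)-\gamma(s)\le b\log(s/r)$. If $[r,s]$ is cut
at $\sqrt{rs}$, one of the two pieces inherits this property, so $v:=r/s$ can
be taken arbitrarily close to~$1$. The concave function
$L(t):=\exp G(\gamma(ts)-\gamma(s))$ has $L(1)=1$ and $L(v)\le v^{-b}$. Hence,
for $v>u$,
\[
\exp G\bigl(\alpha\log(1/u)\bigr)\le L(u)\le1+(1-u)\frac{v^{-b}-1}{1-v}.
\]
Let $v\to1$ and then $b\to\alpha$ to get~\eqref{chord}.

If $\alpha=0$, the case $u=0$ forces $\psi\equiv0$ and the Theorem is
trivial. So let $\alpha>0$. By Lemma~\ref{weights}, it suffices to show that
$\exp F_\psi(x,A)\le\Phi(x)$.

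\step{Comparison with the random weights}
For $\eta\ge0$ define
\[
e^{H(\eta)}:=\PP e^{\min(W_1,\eta)}
=1+\int_0^\eta e^t\,\PP\{W_1>t\}\,dt
=1+\alpha(1-e^{-\eta/\alpha}).
\]
The function $H$ is concave, and \eqref{chord} says that $G\le H$ on
$[0,\infty]$. It follows that
\begin{equation}\label{Psi}
\psi(t)\le\Psi_\alpha(t):=\sup_{\eta\ge0}\bigl(H(\eta)-\eta+\eta t\bigr)
\qquad\text{for }0\le t\le1 .
\end{equation}
Indeed $\psi(1)=G(\infty)$, and for $t<1$ we have
$\psi(t)=G(\eta)-\eta+\eta t$ when $\eta$ is the right derivative of $\psi$
at~$t$.

Now fix $x$ and $w\in\RR_+^n$. Changing the weights from $w$ to~$W$ can
lower the distance only by the total shortfall:
\begin{equation}\label{shortfall}
d_W(x,A)\ge d_w(x,A)-\siln(w_i-W_i)^+ .
\end{equation}
Exponentiate, and use the independence of the~$W_i$, to get
\[
\log\Phi(x)\ge d_w(x,A)+\siln\bigl(H(w_i)-w_i\bigr)
=\min_{\xi\in K(x)}\siln\bigl(H(w_i)-w_i+w_i\xi_i\bigr).
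\]
The last sum is continuous, convex in~$\xi$ on a compact convex set, and
concave in~$w$ on a convex set. Under these conditions the minimax theorem
(Sion 1958) allows $\sup_w$ and $\inf_\xi$ to be interchanged. Taking the
supremum over~$w$ therefore gives
\begin{equation}\label{pointwise}
\log\Phi(x)\ge\inf_{\xi\in K(x)}\siln\Psi_\alpha(\xi_i)\ge F_\psi(x,A).
\end{equation}
This proves the Theorem.\qed

\section{Proof of the Random Weights Lemma}\label{race}

Again suppose $p:=\QQ A>0$. For each $i\le n$, let $T_{i,1}<T_{i,2}<\cdots$
be the arrival times of a Poisson process of rate one, and give the arrivals
marks $Z_{i,1},Z_{i,2},\dots$ drawn from~$Q_i$. All the processes and marks
are independent. Put $\kappa:=\PP T_{1,1}^\alpha=\Gamma(1+\alpha)$. For
$\kk\in\NN^j$ write
\[
T_\kk:=T_{1,k_1}\cdots T_{j,k_j},
\qquad
Z_\kk:=(Z_{1,k_1},\dots,Z_{j,k_j}).
\]
The Lemma comes from two bounds on the expected value of
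\[
M:=\inf\{T_\kk^\alpha:\kk\in\NN^n,\ Z_\kk\in A\}.
\]

\step{Upper bound}
Let $f:\xx\to[0,1]$ be measurable, and read $t/0$ as~$\infty$. The number of
arrivals with $T_{j,\ell}<tf(Z_{j,\ell})$ is Poisson with mean $t\,Q_jf$, so
it is zero with probability $\exp(-t\,Q_jf)$. That is,
$\inf_\ell T_{j,\ell}/f(Z_{j,\ell})$ is exponential with rate $Q_jf$, and
\begin{equation}\label{clock}
\PP\inf\nolimits_\ell\bigl(T_{j,\ell}/f(Z_{j,\ell})\bigr)^\alpha
=\kappa\,(Q_jf)^{-\alpha}.
\end{equation}
Let $R_j(x_1,\dots,x_j)$ be the indicator of~$A$ with its last $n-j$
coordinates integrated out, and put
\[
M_j:=\inf\nolimits_{\kk\in\NN^j}\bigl(T_\kk/R_j(Z_\kk)\bigr)^\alpha,
\qquad\text{so that }M_0=p^{-\alpha}\text{ and }M_n=M.
\]
Condition on the first $j-1$ marked processes, and move the infimum over
$\kk\in\NN^{j-1}$ outside the expectation. By \eqref{clock} with
$f=R_j(Z_\kk,\cdot)$, the conditional mean of $M_j$ is at most
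$\kappa M_{j-1}$. Thus
\begin{equation}\label{upper}
\PP M\le\kappa^np^{-\alpha}.
\end{equation}

\step{Lower bound}
The vector of first marks, $(Z_{1,1},\dots,Z_{n,1})$, has distribution~$\QQ$
and is independent of the times and the other marks. Hold it fixed at~$x$,
and let $m(x)$ be the resulting mean of~$M$. By Tonelli's theorem, $m$ is
measurable and $\QQ m=\PP M$.

A point $Z_\kk$ can differ from~$x$ in coordinate~$i$ only if $k_i\ge2$. With
$V_i:=\alpha\log(T_{i,2}/T_{i,1})$, it follows that
\[
M\ge T_{1,1}^\alpha\cdots T_{n,1}^\alpha\,\exp d_V(x,A).
\]
For $v\ge0$, conditioning on $T_{i,1}=t$ gives
\[
\PP\bigl(T_{i,1}^\alpha\,\mathbf{1}\{V_i>v\}\bigr)
=\int_0^\infty t^\alpha\exp(-te^{v/\alpha})\,dt
=\kappa e^{-v(1+\alpha)/\alpha}
=\kappa\,\PP\{W_i>v\}.
\]
So under the probability measure with density
$\prod_i(T_{i,1}^\alpha/\kappa)$, the vector $V$ has the distribution of~$W$.
Therefore $m(x)\ge\kappa^n\Phi(x)$ for every~$x$. Together with~\eqref{upper},
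this shows that $m/\kappa^n$ is a measurable majorant of~$\Phi$ with integral
at most $p^{-\alpha}$.\qed

\step{Special cases}
For \eqref{talagrand} there is no need for the convex hull or the minimax
theorem. Put $\beta:=\alpha/(1+\alpha)$. The density of $W_i$ is at most
$1/\beta$, so $\PP(w_i-W_i)^+\le w_i^2/(2\beta)$. Jensen's inequality
and~\eqref{shortfall} give
\[
\log\Phi(x)\ge\PP\,d_W(x,A)\ge d_w(x,A)-|w|^2/(2\beta).
\]
The supremum of the right side over $w\in\RR_+^n$ is $\beta D(x,A)^2/2$. By
the Lemma,
\[
\bigl(\PP\{X\in A\}\bigr)^\alpha\,
\PP\exp\Bigl(\frac{\alpha}{2+2\alpha}D(X,A)^2\Bigr)\le1
\qquad\text{for all }\alpha>0,
\]
and $\alpha=1$ is~\eqref{talagrand}.

The first inequality in~\eqref{pointwise} holds for every $\alpha>0$, so the
Lemma also gives
\[
\bigl(\PP\{X\in A\}\bigr)^\alpha\,\PP\exp F_{\Psi_\alpha}(X,A)\le1 .
\]
The supremum in~\eqref{Psi} occurs at
$e^{-\eta/\alpha}=(1+\alpha)(1-t)/(1+\alpha-\alpha t)$, whence
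\[
\Psi_\alpha(t)=\alpha(1-t)\log(1-t)
-(1+\alpha-\alpha t)\log\frac{1+\alpha-\alpha t}{1+\alpha}.
\]
This is the function in the refined inequality of Talagrand (1995,
Section~4.2), and it is Pollard's $\psi_c$ with $c=1/\alpha$.
Section~\ref{mainproof} thus shows that every case of Theorem~\ref{main} with
$\psi\not\equiv0$ is dominated by a member of Talagrand's family.

\section*{References}
\begin{list}{}{\leftmargin2em \itemindent-2em \itemsep2pt}\small

\item Balog, M., N. Tripuraneni, Z. Ghahramani, and A. Weller (2017). Lost
relatives of the Gumbel trick. In \emph{Proceedings of the 34th International
Conference on Machine Learning}. arXiv:1706.04161.

\item Barvinok, A. and A. Samorodnitsky (2007). Random weighting, asymptotic
counting, and inverse isoperimetry. \emph{Israel Journal of Mathematics 158},
159--191.

\item Boucheron, S., G. Lugosi, and P. Massart (2009). On concentration of
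self-bounding functions. \emph{Electronic Journal of Probability 14},
1884--1899.

\item Dembo, A. (1997). Information inequalities and concentration of
measure. \emph{Annals of Probability 25}, 527--539.

\item Hazan, T. and T. Jaakkola (2012). On the partition function and random
maximum a-posteriori perturbations. In \emph{Proceedings of the 29th
International Conference on Machine Learning}.

\item Ledoux, M. (2019). Four Talagrand inequalities under the same umbrella.
arXiv:1909.00363.

\item Maddison, C. J. (2016). A Poisson process model for Monte Carlo. In
\emph{Perturbations, Optimization, and Statistics}. MIT Press.

\item Marton, K. (1996). A measure concentration inequality for contracting
Markov chains. \emph{Geometric and Functional Analysis 6}, 556--571.

\item Pollard, D. (2007). A note on Talagrand's convex hull concentration
inequality. In \emph{Asymptotics: Particles, Processes and Inverse Problems},
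IMS Lecture Notes--Monograph Series 55, 196--203. arXiv:math/0611770.

\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of
Mathematics 8}, 171--176.

\item Talagrand, M. (1995). Concentration of measure and isoperimetric
inequalities in product spaces. \emph{Publications Math\'ematiques de
l'I.H.\'E.S. 81}, 73--205.

\end{list}

\end{document}
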